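# Inverse Continuous-Time Linear Quadratic Regulator: Entire Cost Reconstruction from Feedback Samples Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the reconstruction of the state, control and terminal cost matrices of a finite-horizon continuous-time linear quadratic regulator from finitely many samples of its optimal feedback matrix. The plant is known. When the whole feedback trajectory is given, the consistent costs form a convex cone. We prove that no fixed number of samples preserves this structure in all dimensions. For any prescribed set of at least three sampling times, every real algebraic subset of a sphere is homeomorphic to the set of consistent costs, modulo scaling, for some fully actuated plant and some samples. For any such set of rational times, deciding consistency is NP-hard, even with inverse-polynomial tolerance. Unless NP = RP, no polynomial-time algorithm always recovers the control cost matrix to relative error 1/25, even from noise-free samples that determine the cost uniquely and stably up to scaling. In the other direction, under fixed norm bounds, $k=O(\log(1/\varepsilon))$ Chebyshev samples of accuracy $\varepsilon$ suffice to compute in polynomial time a cost with feedback error $O(\varepsilon\log k)$. Unless P = NP, the exponent of $\log(1/\varepsilon)$ cannot be lowered below 1/3, even if only the samples have to be fitted.

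## 1 Introduction

Inverse optimal control asks which objective explains an observed behaviour. For the linear quadratic regulator (LQR) the question goes back to Kalman [1], and much of its appeal comes from convexity. Once the optimal feedback is known, the optimality conditions are linear in the state cost matrix $Q$, the control cost matrix $R$ and the terminal cost matrix $F$. Linearity of this kind underlies the matrix inequalities of [2], the residual method of [3] and the discrete-time results of [4].

For continuous-time systems on a finite horizon, Jameson and Kreindler [5] characterized optimal feedback matrices when the weights may vary with time. Li, Yao and Hu [6] treated constant weights with $R$ given, and showed that the solution space is convex. Cao, Li, Zou and Hu [7], whose paper is our starting point, recover $R$ when $Q$ and $F$, or only $F$, are given. They also recover $Q$ and $F$ when $R$ is given. To reduce the computation, one of their methods evaluates the feedback at a few time points. More recently, Yu and Ni [8] recovered the plant together with the cost by semidefinite programming, assuming that $F$ is a known multiple of $Q$. They first estimate the whole feedback trajectory from sampled data.

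This leaves open the problem that combines the two themes of [7]: can the *entire* cost be reconstructed efficiently from the feedback at *some time points*? Nonconvex formulations have appeared for related discrete-time problems, where they are handled by heuristics [9] or homotopy continuation [10]. A nonconvex formulation does not exclude a convex reformulation, however, and we know of no published hardness theorem for this problem.

We show that the answer is negative in the worst case. There are three results.

1. For any $k\ge3$ sampling times, the solution space modulo scaling can be homeomorphic to any real algebraic subset of a sphere (Theorem 4.2 and Corollary 4.3).
2. For any fixed $k\ge3$ rational times, approximate consistency is NP-hard. Unless NP = RP, reconstruction remains intractable for noise-free, well-posed data (Theorem 5.1). The same instances become easy when either $R$ or the pair $(Q,F)$ is revealed.
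3. Under fixed norm bounds, logarithmically many Chebyshev samples in the inverse accuracy restore tractability. Unless P = NP, a power of this logarithm is necessary (Theorem 5.3 and Proposition 5.4).

The closest hardness result we know is that of Cubitt, Eisert and Wolf [11] on recovering a Markov generator from snapshots. There the difficulty is the choice of a branch of the matrix logarithm. Our plants are fully actuated and slow compared with the sampling rate, so no such aliasing occurs. The first result is a universality theorem in the spirit of Mnëv [12]. The construction borrows the rest-to-rest parametrization of flat systems [13].

Section 2 formulates the problems. Section 3 encodes quadratic equations in a plant and its feedback samples, and Section 4 determines the resulting solution space. Section 5 treats complexity, and Section 6 concludes. Two lemmas are proved in the appendices.

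*Notations*: We write $[n]=\{1,\dots,n\}$, $\partial=d/d\tau$, and $X^\dagger$ for the Moore–Penrose inverse. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The norm of a triple is the largest norm of its members.

## 2 Problem Formulation

A *cost* is a triple $\theta=(Q,R,F)$ with $Q,F\succeq0$ and $R\succ0$. The forward problem is
$$\min_u\; x(1)^TFx(1)+\int_0^1(x^TQx+u^TRu)\,dt\qquad\text{s.t. }\dot x=Ax+Bu,$$
where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. From now on, dots denote derivatives in the time to go $\tau=1-t$. The optimal control is $u=-K_\theta(\tau)x$, where
$$K_\theta=R^{-1}B^TP,\qquad \dot P=A^TP+PA-PBR^{-1}B^TP+Q,\qquad P(0)=F.\tag{1}$$
For $M\ge2$, let $\Theta_M$ be the set of costs with $\|Q\|,\|F\|,\|R\|,\|R^{-1}\|\le M$.

If a whole trajectory $K(\cdot)$ is given, then $K_\theta=K$ exactly when the solution of
$$\dot\Pi=A^T\Pi+\Pi A+Q-K^TRK,\qquad \Pi(0)=F\tag{2}$$
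satisfies $B^T\Pi=RK$. This condition is linear in $\theta$, so the solutions form a convex cone.

We are given instead $(A,B)$, times $0\le\tau_1<\dots<\tau_k\le1$ with minimal spacing $h$, and matrices $K_1,\dots,K_k$. A cost is *$\varepsilon$-consistent* if $\|K_\theta(\tau_i)-K_i\|\le\varepsilon$ for all $i$. It is *consistent* if this holds with $\varepsilon=0$.

**Problem 2.1** Describe the *solution space*, that is, the set of consistent costs modulo positive scaling.

**Problem 2.2** In polynomial time,

(a) decide whether an approximately consistent cost exists;

(b) recover the cost when the samples determine it uniquely and stably up to scaling.

We use Radon's lemma [14] in the following form. Suppose that $Y$ solves
$$\dot Y=D^TY+YD-YSY+Q_0\tag{3}$$
on $[0,1]$. Then a solution of
$$\dot x=-Dx+Sp,\qquad \dot p=Q_0x+D^Tp\tag{4}$$
that satisfies $p=Yx$ at one time does so at all times. At any one time, $x$ may be prescribed freely.

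## 3 Construction of the Plant and the Samples

In this section and the next, $B=I$ and $k\ge3$. We encode a system of equations in $z\in\mathbb R^d$,
$$q_0(z)=\|z\|^2-\varrho=0,\qquad q_l(z)=z^TH_lz+2a_l^Tz+b_l=0\quad(l\in[s]).\tag{5}$$
Here $s\ge2$, $1\le\varrho\le d$, the $H_l$ are symmetric, and $\|H_l\|,\|a_l\|,|b_l|\le1/2$. We assume that the solution set $\mathcal Z$, which may be empty, lies in $[-1,1]^d$.

The unknowns will be entries of $R^{-1}$ on a subspace where all the samples agree. Between sampling times the feedback does vary on this subspace, so these entries affect the samples through integrals. We arrange for the integrals to be prescribed linear and quadratic functions of the entries.

**Parameters.** Put
$$N=(s+1)d,\quad n_c=s+d+N,\quad \nu=k(k-1)+1,\quad \ell=8\nu k,\quad n=2N\ell+2n_c+N\nu.$$
Let $\gamma$ be a power of two between $10^{-7}h^2/n$ and $10^{-6}h^2/n$. Set $\kappa=\gamma/10$ and $\Omega=N/h$. Then $k$, $n$ and $1/\gamma$ are at most $\Omega^{O(1)}$.

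We write $X=O_*(x)$, or $\|X\|\lesssim x$, if $\|X\|\le\Omega^{ck^3}x$ for an absolute constant $c$. The last parameter is a power of two $\eta\approx\Omega^{-c'k^3}$, where $c'$ is a large absolute constant. No implied constant depends on $c'$. Hence each of the finitely many terms $O_*(\eta)$ below can be made as small as needed.

**A normal form.** With $L_l=(I+H_l)^{1/2}$, define
$$\sigma^0(z)=z/30,\qquad \sigma^l(z)=(L_lz+L_l^{-1}a_l)/(60\sqrt d).$$
For $z\in[-1,1]^d$, all entries of these vectors have modulus at most $1/30$. Each map is invertible, say $z=U_l\sigma^l+z^l$. For suitable constants $m_l$,
$$\|\sigma^0(z)\|^2-m_0=\frac{q_0(z)}{900},\qquad \|\sigma^l(z)\|^2-m_l=\frac{q_0(z)+q_l(z)}{3600d}.$$

Now treat $\sigma=(\sigma^0,\dots,\sigma^s)\in\mathbb R^N$ as a free vector. Let $v^1,\dots,v^s$ be the standard basis of $\mathbb R^s$, let $v^0=-\sum_{l\ge1}v^l$, and put
$$\rho_1(\sigma)=\sum_{l=0}^sv^l(U_l\sigma^l+z^l)^T,\qquad \rho_2(\sigma)=\sum_{l=0}^s(\|\sigma^l\|^2-m_l)\,v^l(v^l)^T.$$
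Both vanish at $\sigma(z)$ when $z\in\mathcal Z$.

Conversely, row $l$ of $\rho_1$ is the difference between the values of $z$ obtained from $\sigma^l$ and from $\sigma^0$. An off-diagonal entry of $\rho_2$ equals $\|\sigma^0\|^2-m_0$, and the diagonal then gives the other coefficients. So for $\sigma=O_*(1)$ and $z=30\sigma^0$,
$$\|\sigma-\sigma(z)\|\lesssim\|\rho_1\|,\qquad \max_l|q_l(z)|\lesssim\|\rho_1\|+\|\rho_2\|.\tag{6}$$

In terms of the scalar entries of $\sigma$, we may write
$$\rho_1=\sum_{j=1}^N\sigma_jv_ju_j^T-T_1,\qquad \rho_2=\sum_{j=1}^N\sigma_j^2v_jv_j^T-T_2,$$
with $v_j\in\mathbb R^s$, $u_j\in\mathbb R^d$ and constant $T_1,T_2$. Let $w_1,\dots,w_N$ be the standard basis of $\mathbb R^N$. We regard all these vectors as elements of $\mathbb R^{n_c}=\mathbb R^s\oplus\mathbb R^d\oplus\mathbb R^N$, and $\rho_1,\rho_2,T_1,T_2$ as $n_c\times n_c$ matrices.

**The echo block.** The squares $\sigma_j^2$ will come from a small subsystem. A certain input leaves no trace on this subsystem at the sampling times, yet has nonzero correlation with its response.

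**Lemma 3.1** There exist diagonal $\nu\times\nu$ matrices $D_e,Q_e$, a unit vector $f$, a symmetric solution $Y_e$ of (3) with coefficients $(D_e,I,Q_e)$, a function $\phi$ and numbers $\beta_i=O_*(1)$ with the following properties.

(a) $-2\gamma I\preceq D_e\preceq-\frac\gamma2I$ and $\|(I-ff^T)D_ef\|\ge\gamma/10$. Moreover, $Q_e$ and $Y_e$ are $O_*(\eta^2)$.

(b) $e^{\gamma\tau}\phi(\tau)$ is a polynomial of degree less than $\ell$ with coefficients $O_*(1)$. For every $i$, $\phi(\tau_i)=\dot\phi(\tau_i)=0$ and $Y_e(\tau_i)f=0$.

(c) Let $c\in\mathbb R$, and suppose that
$$\dot x=-D_ex+p+c\phi f,\qquad \dot p=Q_ex+D_ep,\tag{7}$$
with $p=Y_ex$ at $\tau_1$. Then $p=Y_ex$ at every $\tau_i$, and $\int_{\tau_1}^{\tau_i}\phi\,f^Tp\,d\tau=c\eta^2\beta_i$.

(d) With $\alpha_i=\int_{\tau_1}^{\tau_i}\phi^2d\tau$, both $1/\alpha_2$ and $1/\beta_2$ are $O_*(1)$.

*Proof* See Appendix A. ∎

**The state space.** We split $\mathbb R^n$ into blocks and define a block-diagonal matrix $D$.

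- There are $2N$ *chains* $\mathbb R^\ell$, on which $D=-\gamma(I-J/2)$, with $J$ the lower shift. Their first basis vectors are $e_j$ and $g_j$, $j\in[N]$.
- There are two *reference blocks* $\mathbb R^{n_c}$, on which $D=-\gamma I$ and $D=-2\gamma I$.
- There are $N$ *echo blocks* $\mathbb R^\nu$, on which $D=D_e$. The copy of $f$ in block $j$ is $f_j$.

Thus $\|D\|\le2\gamma$ and $D+D^T\preceq-\gamma I$. Let $Q_0$ and $\bar Y(\tau)$ equal $Q_e$ and $Y_e(\tau)$ on each echo block, and zero elsewhere.

The entries of $e^{D\tau}e_j$ on its chain are $e^{-\gamma\tau}(\gamma\tau/2)^i/i!$ for $0\le i<\ell$, and likewise for $g_j$. By Lemma 3.1(b), there is therefore an $n_c\times n$ matrix $C_0=O_*(1)$ such that $C(\tau)=C_0e^{D\tau}$ satisfies
$$C(\tau)e_j=\phi(\tau)v_j,\qquad C(\tau)g_j=\phi(\tau)u_j+\dot\phi(\tau)w_j.\tag{8}$$
We take $C_0$ to be the identity on each reference block and zero on the echo blocks.

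Put $\bar e_j=(g_j+f_j)/\sqrt2$ and $E=\operatorname{span}\{e_j,\bar e_j: j\in[N]\}$. For $\omega,\sigma\in\mathbb R^N$, let
$$S(\omega,\sigma)=I+\sum_j\omega_j(e_je_j^T+\bar e_j\bar e_j^T)+\sqrt2\sum_j\sigma_j(e_j\bar e_j^T+\bar e_je_j^T).$$
These are exactly the symmetric matrices that equal the identity on $E^\perp$ and have all the vectors $(e_j\pm\bar e_j)/\sqrt2$ as eigenvectors.

Define
$$\mathcal Y_i(\Gamma)=C(\tau_i)^T(\eta^{-1}I+\Gamma)^{-1}C(\tau_i)+\bar Y(\tau_i),$$
$$\Gamma_i=\int_{\tau_1}^{\tau_i}CC^Td\tau+\alpha_i(T_1+T_1^T)+\eta^2\beta_iT_2,\qquad Y_i=\mathcal Y_i(\Gamma_i).$$
Then $\Gamma_1=0$, and every $Y_i$ vanishes on $E$.

For symmetric $S=O_*(1)$, let $Y^S$ solve (3) with $Y^S(\tau_1)=Y_1$. The function $\eta C^TC$ solves $\dot Y=D^TY+YD$. By Gronwall's inequality, $Y^S$ exists on $[0,1]$ and
$$Y^S=\eta C^TC+O_*(\eta^2).\tag{9}$$
When $\omega=0$, its samples can be computed exactly.

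**Proposition 3.2** If $S=S(0,\sigma)=O_*(1)$, then
$$Y^S(\tau_i)=\mathcal Y_i\big(\Gamma_i+\alpha_i(\rho_1+\rho_1^T)+\eta^2\beta_i\rho_2\big).$$

*Proof* Take a solution of (4) with $p=Y_1x$ at $\tau_1$, and let $y=\eta C(\tau_1)x(\tau_1)$. Write $p=p'+p''$, where $p''$ is the part in the echo blocks. Since $\dot p'=D^Tp'$, we have $p'=C(\tau)^Ty$.

By (8), echo block $j$ then obeys (7) with $c=\sigma_jv_j^Ty$. Lemma 3.1(c) gives $p''=\bar Yx$ at every $\tau_i$.

Next, $\partial(Cx)=CSp$, and by (8),
$$CSp=CC^Ty+\sum_j\sigma_j\Big[\phi^2(v_ju_j^T+u_jv_j^T)y+\phi\dot\phi\,(v_jw_j^T+w_jv_j^T)y+\phi\,v_jf_j^Tp''\Big].$$
Integrate from $\tau_1$ to $\tau_i$. The terms containing $\phi\dot\phi$ give zero, and the last terms give $\eta^2\beta_i\sum_j\sigma_j^2v_jv_j^Ty$. Hence
$$C(\tau_i)x(\tau_i)=\big(\eta^{-1}I+\Gamma_i+\alpha_i(\rho_1+\rho_1^T)+\eta^2\beta_i\rho_2\big)y.$$
Solving for $y$ expresses $p(\tau_i)$ as the stated matrix times $x(\tau_i)$. Radon's lemma completes the proof. ∎

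**The plant and the samples.** We add a constant feedback that forces $R^{-1}$, up to scaling, into the family $S(\omega,\sigma)$. Let $o_1$ and $o'$ be the first basis vectors of the two reference blocks. Then
$$o'^T(Y_2-Y_1)o_1=\eta(e^{-3\gamma\tau_2}-e^{-3\gamma\tau_1})+O_*(\eta^2).$$
So the part of $(Y_2-Y_1)o_1\in E^\perp$ orthogonal to $o_1$ has norm $\gtrsim\eta$. Using a Householder reflection, complete $o_1$ to an orthonormal basis $o_1,\dots,o_{n-2N}$ of $E^\perp$ in which that part has equal coordinates along $o_2,\dots,o_{n-2N}$. Append the vectors $(e_j\pm\bar e_j)/\sqrt2$ to obtain an orthonormal basis $o_1,\dots,o_n$ of $\mathbb R^n$.

Define
$$\Lambda=\kappa\sum_{a=1}^n\Big(1+\frac{a\gamma}n\Big)o_ao_a^T-Y_1,\qquad A=D+\Lambda,\qquad K_i=\Lambda+Y_i.\tag{10}$$
In this basis $K_1$ is diagonal with eigenvalue gaps $\kappa\gamma/n$, and
$$|o_a^TK_2o_1|\gtrsim\eta\qquad(2\le a\le n-2N).\tag{11}$$

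Every $S=S(\omega,\sigma)$ commutes with $\Lambda$ and satisfies $SY_i=Y_i$. When $S\succ0$, define $\theta^S=(Q^S,R,F^S)$ by
$$R=S^{-1},\qquad Q^S=Q_0-D^TR\Lambda-R\Lambda D-R\Lambda^2,\qquad F^S=R\Lambda+Y^S(0).\tag{12}$$
For this $R$ and any $Q$, the substitution $P=R\Lambda+Y$ turns (1) into (3), with $Q_0$ replaced by $Q_0+Q-Q^S$. The feedback becomes $\Lambda+SY$. Wherever $S$ and $S^{-1}$ are $O_*(1)$, the map $S\mapsto\theta^S$ has Lipschitz constant $O_*(1)$.

We write $\theta_z=(Q_z,R_z,F_z)$ for $\theta^S$ with $S=S(0,\sigma(z))$, whenever this $S$ is positive definite.

## 4 Solution Space of the Sampled Problem

We must exclude all costs other than the intended ones, including those with a very ill-conditioned $R$. The next lemma supplies the necessary bounds. By *$R$-coordinates* we mean $R^{1/2}x$ and $R^{1/2}u$. In these coordinates $B=R=I$.

**Lemma 4.1** Let $\|\hat A\|\le3\gamma$. Suppose that a cost for the plant $(\hat A,I)$ satisfies $\|K_\theta(\tau_i)-\kappa I\|\le2\gamma\kappa$ for $i=1,2$. Then, in $R$-coordinates, $\hat A$, $Q$ and all $P(\tau)$ with $\tau\in[0,1]$ have norm at most $1/100$.

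*Proof* See Appendix B. ∎

**Theorem 4.2** Let $k\ge3$, and let (5) satisfy the assumptions of Section 3. Put $\delta=\eta^6=(N/h)^{-O(k^3)}$. The data (10), of dimension $n=O(k^3N)$, have the following properties.

1. For $z\in\mathcal Z$, the triple $\theta_z$ belongs to $\Theta_2$ and is consistent. Its three matrices are positive definite, each with condition number at most 15.
2. Let $0\le\varepsilon\le\delta$ and $\|\hat A-A\|\le\varepsilon$. If any cost $\theta$ is $\varepsilon$-consistent for the plant $(\hat A,I)$, then there are $c>0$ and $z\in\mathbb R^d$ such that $\theta_z$ is defined and
$$\|c\theta-\theta_z\|+\max_l|q_l(z)|\le\varepsilon/\delta.$$
3. The matrices $A,K_i$ can be computed to precision $2^{-b}$ in time polynomial in $N$, $k$, $\log(1/h)$ and $b$, from polynomially many bits of the times and of the coefficients of (5).

In particular, $z\mapsto\theta_z$ induces a homeomorphism of $\mathcal Z$ onto the solution space.

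*Proof* Firstly, let $z\in\mathcal Z$. Proposition 3.2 gives $Y^S(\tau_i)=Y_i$, so the feedback at $\tau_i$ is $\Lambda+SY_i=K_i$. Since $|\sigma_j|\le1/30$, we have $\|R_z-I\|\le1/20$ and $\|R_z\Lambda-\kappa I\|\le\kappa/10$. The bounds on $D$, together with (9) and (12), yield
$$0.4\kappa\gamma I\preceq Q_z\preceq5\kappa\gamma I,\qquad 0.8\kappa I\preceq F_z\preceq1.2\kappa I.$$
This proves the first statement.

Secondly, let $\theta$ be as in the second statement. Lemma 4.1 applies to it. We proceed in four steps.

*Step 1: the form of $R$.* Work in the basis $o_1,\dots,o_n$. The matrices $K_\theta(\tau_i)$ are self-adjoint for the inner product defined by $R$, which is the symmetry condition of [5]. Because of the eigenvalue gaps of $K_1$, the matrix $K_\theta(\tau_1)$ has simple spectrum and an eigenvector matrix $V=I+O_*(\varepsilon)$. Hence $V^TRV=\operatorname{diag}(r_a)$. Scale $\theta$ so that $r_1=1$.

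The matrix $G=V^{-1}K_\theta(\tau_2)V=K_2+O_*(\varepsilon)$ satisfies $r_aG_{a1}=G_{1a}$. By (11),
$$r_a=1+O_*(\varepsilon/\eta)\qquad\text{whenever }o_a\in E^\perp.$$

Now let $o_a=(e_j\pm\bar e_j)/\sqrt2$. Then $\Lambda o_a\in E$, while the echo parts of $Do_a$ and $D^To_a$ both equal $\pm Df_j/2$. By Lemma 3.1(a), there are $o_b,o_{b'}\in E^\perp$ with $|A_{ba}|,|A_{ab'}|\gtrsim1$. On the other hand, Lemma 4.1 gives
$$|(V^{-1}\hat AV)_{ii'}|\sqrt{r_i/r_{i'}}\le1\qquad\text{for all }i,i'.$$
Therefore $r_a$ and $1/r_a$ are $O_*(1)$.

It follows that $R^{-1}=S+O_*(\varepsilon/\eta)$ for some $S=S(\omega,\sigma)\succ0$ with $S,S^{-1}=O_*(1)$. Replace $\hat A$ by $A$ and $R$ by $S^{-1}$, keeping $Q$ and $F$. By Gronwall's inequality in $R$-coordinates, the new cost is $O_*(\varepsilon/\eta)$-consistent, and the bounds of Lemma 4.1 hold for it with $1/50$ in place of $1/100$. Thus $Y=P-R\Lambda$ satisfies
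$$Y(\tau_i)=Y_i+O_*(\varepsilon/\eta).\tag{13}$$

*Step 2: the samples of $Y^S$.* Put $S_0=S(0,\sigma)$ and
$$\mu=\|\omega\|+\|\rho_1\|+\eta^2\|\rho_2\|,$$
$$\Xi_i=\int_{\tau_1}^{\tau_i}C(S-S_0)C^Td\tau+\alpha_i(\rho_1+\rho_1^T)+\eta^2\beta_i\rho_2.$$
Then $\mu=O_*(1)$, $\Xi_1=0$ and $\Xi_i=O_*(\mu)$.

By (8), $w_j^T\Xi_2w_j=\frac12\omega_j\int_{\tau_1}^{\tau_2}\dot\phi^2d\tau$. The integral is at least $\alpha_2$ by Poincaré's inequality, so $\|\omega\|\lesssim\|\Xi_2\|$. The matrices $\rho_1$, $\rho_1^T$ and $\rho_2$ occupy different blocks. Lemma 3.1(d) therefore gives
$$\mu\lesssim\|\Xi_2\|.\tag{14}$$

By (3) and (9), the difference $Z=Y^S-Y^{S_0}$ satisfies $Z(\tau_1)=0$ and
$$\dot Z=D^TZ+ZD-\eta^2C^TC(S-S_0)C^TC+O_*(\eta\|Z\|+\eta^3\mu).$$
Hence $Z=O_*(\eta^2\mu)$, and variation of constants gives
$$Z(\tau_i)=-\eta^2C(\tau_i)^T\Big(\int_{\tau_1}^{\tau_i}C(S-S_0)C^Td\tau\Big)C(\tau_i)+O_*(\eta^3\mu).$$
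For $\Gamma,\Gamma'=O_*(1)$, the resolvent identity gives
$$(\eta^{-1}I+\Gamma)^{-1}-(\eta^{-1}I+\Gamma')^{-1}=\eta^2(\Gamma'-\Gamma)+O_*(\eta^3\|\Gamma'-\Gamma\|).$$
Combine these two formulas with Proposition 3.2 and (13). For $\Delta=Y-Y^S$ we obtain
$$\Delta(\tau_i)=\eta^2C(\tau_i)^T\Xi_iC(\tau_i)+O_*(\varepsilon_1),\qquad \varepsilon_1:=\eta^3\mu+\varepsilon/\eta.\tag{15}$$

*Step 3: two samples control $Q$ and $F$.* Subtracting the two Riccati equations gives
$$\dot\Delta=(D-SY)^T\Delta+\Delta(D-SY^S)+Q-Q^S.\tag{16}$$
In $R$-coordinates, both $D-SY=A-K_\theta$ and $D-SY^S=A-\Lambda+O_*(\eta)$ have norm at most $1/25$. The evolution operators of the homogeneous equation are thus within $1/10$ of the identity. In these coordinates,
$$0.9\,h\,\|Q-Q^S\|\le\|\Delta(\tau_2)\|+1.1\|\Delta(\tau_1)\|.$$
Using (15) and (16), and returning to the original coordinates, we get
$$\|Q-Q^S\|+\max_{[0,1]}\|\Delta\|\lesssim\eta^2\mu+\varepsilon/\eta.\tag{17}$$
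In particular $Y=O_*(\eta)$, so (16) reduces to
$$\dot\Delta=D^T\Delta+\Delta D+Q-Q^S+O_*(\varepsilon_1).$$

*Step 4: the third sample enforces the equations.* On reference block $l\in\{1,2\}$ we have $D=-l\gamma I$ and $C(\tau)=e^{-l\gamma\tau}I$. Integrate the corresponding diagonal block of the last equation from $\tau_1$, and compare with (15). With $y_i=e^{2\gamma\tau_i}$, this gives
$$\eta^2\Xi_i=(y_i^l-y_1^l)X_l+O_*(\varepsilon_1),$$
where $X_l$ is that block of $(Q-Q^S)/(2l\gamma)$. Eliminating $X_l$ yields
$$\eta^2\Xi_3=\frac{y_3^l-y_1^l}{y_2^l-y_1^l}\,\eta^2\Xi_2+O_*(\varepsilon_1)\qquad(l=1,2).$$
The two ratios differ by at least $(y_3-y_2)/(y_2+y_1)\gtrsim1$. Thus $\eta^2\Xi_2=O_*(\varepsilon_1)$. By (14), $\mu\lesssim\eta\mu+\varepsilon/\eta^3$, and therefore $\mu\lesssim\varepsilon/\eta^3$.

Put $z=30\sigma^0$. By (6),
$$\max_l|q_l(z)|\lesssim\varepsilon/\eta^5,\qquad \|S-S(0,\sigma(z))\|\lesssim\varepsilon/\eta^3.$$
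Since $S^{-1}=O_*(1)$, the triple $\theta_z$ is defined. Now (17), the identity $\Delta(0)=F-F^S$ and the Lipschitz bound after (12) show that the scaled cost is within $O_*(\varepsilon/\eta^3)$ of $\theta_z$. This proves the second statement.

Thirdly, the construction uses a fixed number of stages. They involve products and derivatives of polynomials, exponentials, integrals of exponential polynomials, and matrix products, inverses and square roots. All degrees and dimensions are polynomial in $N$ and $k$. All norms, including those of the inverses of quantities that are inverted or whose roots are taken, are at most $\Omega^{O(k^3)}$. The discrete choices, such as the Householder sign and the sign in Appendix A, need only approximate comparisons and are made once. Polynomial working precision therefore suffices.

Finally, the second statement with $\varepsilon=0$ shows that every consistent cost is a multiple of some $\theta_z$ with $z\in\mathcal Z$. Distinct points give non-proportional costs, because $R_z$ determines $z$ and is the identity on $E^\perp$. The induced map is thus a continuous bijection from the compact set $\mathcal Z$ to a Hausdorff space. ∎

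This settles how complicated the answer to Problem 2.1 can be.

**Corollary 4.3** Fix any $k\ge3$ sampling times. Every real algebraic subset of a sphere is homeomorphic to the solution space of some data with $B=I$.

*Proof* Let the set be defined by $\|y\|=1$ and by polynomials of degree at most $t$, where $t\ge1$. Embed it by $z=2^{-t/2}(1,y)^{\otimes t}$. Up to a common factor, the coordinates of $z$ are the monomials of degree at most $t$.

The image is cut out by equations of degree at most two. One fixes the constant monomial, and others express each monomial as a product of a lower one and a coordinate of $y$. The condition $\|y\|=1$ becomes $\|z\|=1$, and the given polynomials become linear in $z$. After rescaling the equations, this is a system (5) with $\varrho=1$, and Theorem 4.2 applies. ∎

## 5 Complexity of Entire Cost Reconstruction

We turn to Problem 2.2. Call the data *$L$-well-posed* if there is a consistent cost $\theta^\star=(Q^\star,R^\star,F^\star)\in\Theta_2$ such that every $\varepsilon$-consistent cost, for $0\le\varepsilon\le1/L$, has a positive multiple within $L\varepsilon$ of $\theta^\star$.

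**Theorem 5.1** Fix $k\ge3$ rational sampling times. There is a constant $a$, depending only on these times, such that the following statements hold for plants with $B=I$ and $\|A\|\le1$.

1. For every fixed $b>a$, it is NP-hard to distinguish rational data admitting an $n^{-b}$-consistent cost in $\Theta_2$ from data admitting no $n^{-a}$-consistent cost at all. Entries with $O(\log n)$ bits suffice.
2. Unless NP = RP, no randomized polynomial-time algorithm does the following with probability at least $2/3$. Given $n^a$-well-posed data, which it may read to any precision, it outputs $\hat R$ such that $\|c\hat R-R^\star\|\le\|R^\star\|/25$ for some $c>0$.

*Proof* Take a circuit of NAND gates with $d$ wires, the last being the output. Represent true and false by $1$ and $-1$. In (5), take $\varrho=d$ and the polynomials
$$\tfrac12(z_i^2-1)\quad(i\in[d]),\qquad \tfrac12(z_d-1),\qquad \tfrac12\big(z_l-1+\tfrac12(1+z_i)(1+z_j)\big),$$
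with one of the last kind for each gate having inputs $i,j$ and output $l$. The points of $\mathcal Z$ correspond bijectively to the satisfying inputs.

Suppose that all residuals at $z$ are at most $\rho\le1/100$. Then each $z_i$ is within $2\rho$ of its sign. At the sign vector, the displayed polynomials take integer values of modulus less than one. So the sign vector lies in $\mathcal Z$.

For fixed times, $1/\delta$ is polynomial in $N\le n$. Choose $a$ so that $n^{-a}\le\delta^2$ for all circuits.

Firstly, round the matrices (10) with norm error at most $n^{-b}/10$. If the circuit is satisfiable, then $\theta_z$ is $n^{-b}$-consistent with the rounded data for any $z\in\mathcal Z$. Conversely, an $n^{-a}$-consistent cost satisfies the hypothesis of Theorem 4.2(2) with $\varepsilon=2n^{-a}$. It yields a point with residuals at most $2\delta\le1/100$, so the circuit is satisfiable.

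Secondly, suppose that $\mathcal Z=\{z^\star\}$. By Theorem 4.2(2), the rounding to signs and the Lipschitz bound after (12), an $\varepsilon$-consistent cost with $\varepsilon\le\delta^2$ has a multiple within $O_*(\varepsilon/\delta)\le n^a\varepsilon$ of $\theta_{z^\star}$. Hence the exact data are $n^a$-well-posed. By Theorem 4.2(3), they can be computed to any requested precision without knowing $z^\star$.

For $j\in[d]$ we have $\sigma_j=z_j^\star/30$, and
$$e_j^TR^\star\bar e_j=-\frac{\sqrt2\,\sigma_j}{1-2\sigma_j^2}.\tag{18}$$
This number has modulus greater than $0.047$, whereas $\|R^\star\|/25\le0.042$. So the signs of the numbers $e_j^T\hat R\bar e_j$ reveal $z^\star$. Valiant and Vazirani [15] proved that NP = RP if a randomized polynomial-time algorithm finds the satisfying input of every circuit that has exactly one. ∎

**Remark 5.2** On these instances, the difficulty disappears with the prior information used in [7]. If $R$ is given, set $P(\tau_1)=RK_1$ and iterate
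$$Q\leftarrow Q+\frac{RK_2-P(\tau_2)}{\tau_2-\tau_1}$$
from $Q=0$. The estimate in Step 3 shows that this map is contracting on $\|Q\|\le1/100$.

If $Q$ and $F$ are given, start from $S=I$ and repeatedly replace $S$ by the symmetric part of $K_1P(\tau_1)^{-1}$. Here $P$ is comparable to $\kappa I$ and its derivative in $S$ is $O(\kappa^2)$, so the contraction factor is $O(\kappa)$.

Hardness also disappears when the number of samples grows with the required accuracy. The next theorem combines Chebyshev interpolation with residual minimization as in [3, 8]. It needs no controllability or identifiability assumption.

**Theorem 5.3** For each $M\ge2$ there is a constant $c_M$, independent of $n$ and $m$, with the following property. Let $\|A\|,\|B\|\le M$, $0<\varepsilon\le1/2$ and $k\ge c_M\log(1/\varepsilon)$. Take the Chebyshev times $\tau_i=\sin^2\frac{\pi(i-1)}{2(k-1)}$. From rational data admitting an $\varepsilon$-consistent cost $\theta\in\Theta_M$, one can compute in polynomial time a cost $\hat\theta\in\Theta_M$ with
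$$\max_{[0,1]}\|K_{\hat\theta}-K_\theta\|\le c_M\,\varepsilon\log k.$$

*Proof* Implied constants depend only on $M$. Comparison with $u=0$ gives $\|P\|=O(1)$ on $[0,1]$. Picard iteration for (1) extends $P$ holomorphically, with $\|P\|=O(1)$, to a complex neighbourhood of $[0,1]$ whose width depends only on $M$.

For bounded holomorphic functions on such a neighbourhood, Chebyshev interpolation converges geometrically in $k$, and its Lebesgue constant is $O(\log k)$ [16, Theorems 8.2 and 15.2]. Apply this to $y^TK_\theta x$ for unit vectors $x,y$. The interpolant $\hat K$ of the samples then satisfies $\|\hat K-K_\theta\|=O(\rho)$, where $\rho=\varepsilon\log k$. We may assume $\rho\le1$, since otherwise any cost in $\Theta_M$ is a valid output.

For $\theta'=(Q',R',F')\in\Theta_M$, let $\Pi_{\theta'}$ solve (2) with $K=\hat K$. The residual $B^T\Pi_{\theta'}-R'\hat K$ is linear in $\theta'$, and it is $O(\rho)$ at $\theta'=\theta$. Truncating the matrix exponentials approximates it within $\varepsilon$ by a polynomial in $\tau$ of degree $O(k)$. By Markov's inequality, the maximal norm of this polynomial is at most twice its maximum on a grid of $O(k^2)$ points.

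The grid maximum is a convex function on the convex body $\Theta_M$, which has explicit inner and outer balls. The ellipsoid method [17] therefore finds in polynomial time a cost $\hat\theta\in\Theta_M$ with residual $O(\rho)$. Then $\Pi_{\hat\theta}$ is bounded and solves the Riccati equation of $\hat\theta$ up to an error $O(\rho)$. Gronwall's inequality gives $\|K_{\hat\theta}-\hat K\|=O(\rho)$. ∎

**Proposition 5.4** Let $0<\alpha<1/3$, and consider data with $B=I$, $\|A\|\le1$ and $k\ge(\log(1/\varepsilon))^\alpha$ Chebyshev times. Unless P = NP, no polynomial-time algorithm outputs a $\sqrt\varepsilon$-consistent cost whenever $\Theta_2$ contains an $\varepsilon$-consistent one.

*Proof* Encode a circuit as in Theorem 5.1, using $k=N$ Chebyshev times, so that $h\ge k^{-2}$. Put $\varepsilon=\delta^4$ and round the data within $\varepsilon/10$. Then $\log(1/\varepsilon)=O(k^3\log k)$, so the condition on $k$ holds for large circuits. If the circuit is satisfiable, Theorem 4.2 places a multiple of the output within $O_*(\delta)$ of some $\theta_z$ with $z\in\mathcal Z$. Formula (18) then gives a satisfying input, which can be checked. ∎

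## 6 Conclusions and Future Work

The convexity of continuous-time inverse LQR depends on knowing the feedback between the sampling times. For any fixed set of at least three times, the solution space can have the topology of any algebraic subset of a sphere. For rational times, consistency is NP-hard, and well-posedness does not make reconstruction efficient unless NP = RP. Under fixed norm bounds and assuming P ≠ NP, the number of Chebyshev samples needed for efficient fitting is polylogarithmic in the inverse accuracy.

These are worst-case results. Three questions remain open: the exact exponent between $1/3$ and $1$, the complexity for single-input plants, and the complexity when the closed-loop transition matrices between the sampling times are also observed.

## Appendix A Proof of Lemma 3.1

*The matrices.* Let $r=\binom k2$, so that $\nu=2r+1$. Put $\gamma'=\gamma/(4r)$ and $\lambda_l=\gamma+l\gamma'$ for $-r\le l\le r$. Expand
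$$\psi(t)=\sinh(\gamma t)\prod_{i<j}\big(\cosh(\gamma't)-\cosh(\gamma'(\tau_j-\tau_i))\big)=\sum_lc_l\sinh(\lambda_lt).$$
Then $\psi(\tau_i-\tau_j)=0$ for all $i,j$. Also $\sum_l|c_l|\le3^r$ and $|\psi'(0)|\ge\gamma(\gamma'^2h^2/2)^r\gtrsim1$. Define
$$\gamma_l=(\lambda_l^2-\eta^2\lambda_lc_l)^{1/2},\quad D_e=-\operatorname{diag}(\gamma_l),\quad Q_e=\eta^2\operatorname{diag}(\lambda_lc_l),\quad f=\nu^{-1/2}(1,\dots,1)^T.$$
The $\lambda_l$ lie in $[3\gamma/4,5\gamma/4]$ and have variance at least $\gamma^2/48$. This gives the claims about $D_e$ and $Q_e$ in (a).

For $c=0$, system (7) splits into planar systems with eigenvalues $\pm\lambda_l$. Its solution with value $(f,0)$ at $\tau_i$ is, with $t=\tau-\tau_i$,
$$x^i_l=\nu^{-1/2}\big(\cosh\lambda_lt+\gamma_l\lambda_l^{-1}\sinh\lambda_lt\big),\qquad p^i_l=\nu^{-1/2}\eta^2c_l\sinh\lambda_lt.$$
The quantity $(x^i)^Tp^j-(p^i)^Tx^j$ is constant. At $\tau_i$ it equals $\eta^2\psi(\tau_i-\tau_j)/\nu=0$.

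Let $X$ and $W$ have columns $x^i(0)$ and $p^i(0)$. Then $X^TW$ is symmetric and $W=O_*(\eta^2)$. Up to $O_*(\eta^2)$ and column factors $\nu^{-1/2}e^{-\gamma\tau_i}$, the rows $l=0,\dots,k-1$ of $X$ form a Vandermonde matrix. Its nodes $e^{-\gamma'\tau_i}$ are at least $\gamma'h/2$ apart. Hence $X$ has full column rank and $X^\dagger=O_*(1)$.

Using the symmetric solution formula that also appears in [7], put
$$Y_e(0)=WX^\dagger+(WX^\dagger)^T-(X^\dagger)^TX^TWX^\dagger.$$
Then $Y_e(0)X=W$. The Riccati solution with this initial value exists on $[0,1]$ and is $O_*(\eta^2)$. Radon's lemma gives $p^i=Y_ex^i$, so $Y_e(\tau_i)f=0$.

*The input.* Define the even polynomials
$$\chi(\lambda)=\prod_l(\lambda^2-\lambda_l^2),\qquad \chi_l(\lambda)=\frac{\chi(\lambda)}{\lambda^2-\lambda_l^2},\qquad \xi=\frac1\nu\sum_l\lambda_lc_l\chi_l.$$
The product $\chi\xi$ has degree $4\nu-2$ and leading coefficient $\psi'(0)/\nu$.

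Let $\vartheta$ vanish to order at least $4\nu-2$ at every $\tau_i$, and put $\phi=\chi(\partial)\vartheta$. Then $\phi$ and $\dot\phi$ vanish at these times. Substitution shows that
$$x_l=c\nu^{-1/2}(\partial+\gamma_l)\chi_l(\partial)\vartheta,\qquad p_l=c\nu^{-1/2}\eta^2\lambda_lc_l\,\chi_l(\partial)\vartheta$$
solves (7). This solution vanishes at every $\tau_i$ and has $f^Tp=c\eta^2\xi(\partial)\vartheta$.

Any other solution differs from it by an unforced solution $(x^0,p^0)$. Since $\chi(\partial)p^0=0$, integration by parts gives $\int_{\tau_1}^{\tau_i}\phi\,f^Tp^0d\tau=0$. Together with Radon's lemma for $(x^0,p^0)$, this proves (c) with
$$\beta_i=\int_{\tau_1}^{\tau_i}\chi(\partial)\vartheta\cdot\xi(\partial)\vartheta\,d\tau.$$

*The choice of $\vartheta$.* On functions with the above vanishing property, integration by parts shows that
$$\langle\vartheta,\tilde\vartheta\rangle=\int_{\tau_1}^{\tau_2}\tilde\vartheta\,(\chi\xi)(\partial)\vartheta\,d\tau$$
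is a symmetric bilinear form, and that $\beta_2=\langle\vartheta,\vartheta\rangle$. Put
$$\varpi=\prod_i(\tau-\tau_i)^{4\nu-2},\qquad \vartheta_0=e^{-\gamma\tau}\varpi,\qquad \zeta=(\chi\xi)(\partial)\vartheta_0,\qquad \vartheta_1=\varpi\zeta.$$
Only the top derivative contributes to $\zeta(\tau_1)$, so
$$|\zeta(\tau_1)|\ge\nu^{-1}|\psi'(0)|e^{-\gamma}h^{4\nu k}\gtrsim1.$$

The function $e^{\gamma\tau}\zeta$ is a polynomial of degree $O(k^3)$. By Markov's inequality, $|\zeta|\gtrsim1$ on a subinterval of $[\tau_1,\tau_2]$ of length $h/k^{O(1)}$. On the middle third of this subinterval, $\varpi\gtrsim1$. Since $\varpi\ge0$ everywhere,
$$\langle\vartheta_0,\vartheta_1\rangle=\int_{\tau_1}^{\tau_2}\varpi\zeta^2d\tau\gtrsim1.$$
By polarization, one of the choices $\vartheta=\vartheta_0\pm\vartheta_1$ gives $|\beta_2|\gtrsim1$.

For this choice, $e^{\gamma\tau}\vartheta$ is a polynomial of degree less than $\ell$ with coefficients $O_*(1)$, independent of $\eta$. This completes (b) and gives $\beta_i=O_*(1)$. Finally, the Cauchy–Schwarz inequality gives $\beta_2^2\lesssim\alpha_2$, which proves (d). ∎

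## Appendix B Proof of Lemma 4.1

Work in $R$-coordinates, and write $A$ for the transformed plant matrix. Its eigenvalues have modulus at most $3\gamma$. For $i=1,2$, the matrix $P(\tau_i)$ is similar to $K_\theta(\tau_i)$, so its eigenvalues lie between $\kappa(1-2\gamma)$ and $\kappa(1+2\gamma)$.

Since $Q\succeq0$, the matrix $P$ remains positive definite after $\tau_1$. Its inverse $W$ satisfies $\dot W\preceq I-AW-WA^T$. Let $t=\tau_2-\tau_1\ge h$, and let $y(s)=e^{A^Ts}y(0)$ be complex. Integrating the derivative of $y(s)^*W(\tau_1+s)y(s)$ gives
$$\|y(t)\|^2\le(1+5\gamma)\|y(0)\|^2+\gamma\int_0^t\|y(s)\|^2ds.\tag{19}$$

Bring $A^T$ to upper triangular form by a unitary change of basis. We show by induction on $l$ that the part $a$ of column $l$ above the diagonal satisfies $\|a\|^2\le60\gamma/h^2$. If this holds for the earlier columns, the leading block $A'$ of order $l-1$ has squared Frobenius norm at most
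$$n(9\gamma^2+60\gamma/h^2)\le10^{-4}.$$

Let $\lambda$ be the $l$-th diagonal entry, and let $y(0)$ be the $l$-th basis vector. Entry $l$ of $y(s)$ is $e^{\lambda s}$, and the later entries vanish. The earlier entries form the vector $\int_0^se^{A'(s-s')}e^{\lambda s'}a\,ds'$, whose norm lies between $s\|a\|/2$ and $2s\|a\|$. So (19) yields
$$e^{-6\gamma}+\tfrac14t^2\|a\|^2\le1+5\gamma+\gamma\big(e^{6\gamma}+4t^2\|a\|^2\big).$$
This implies $t^2\|a\|^2\le60\gamma$ and completes the induction. The same Frobenius bound now gives $\|A\|\le1/100$.

Finally, consider the optimal trajectory over a horizon of length $\tau_2$ from a unit vector $v$. Its cost is at most $\gamma$. The control therefore has $L^2$ norm at most $\sqrt\gamma$, and the state stays within $1/2$ of $v$. Taking $v$ to be a top eigenvector of $Q$ gives $\|Q\|\le4\gamma/h$. Taking a top eigenvector of $F$ gives $\|F\|\le4\gamma$. Comparison with $u=0$ then yields $\|P(\tau)\|\le9\gamma/h\le1/100$ on $[0,1]$. ∎
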